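# An Error Floor for Gabriel and Relative Neighborhood Graph Editing of Nearest Neighbor Decision Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabriel editing and relative neighborhood graph (RNG) editing shrink the training set of the nearest neighbor rule by keeping only the points that have a graph neighbor from another class. We ask whether any form of the Cover–Hart guarantee survives these operations. Consider two classes in $\mathbf R^d$, $d\ge2$, with a feature density and with posterior probabilities strictly between 0 and 1. We show that the error of the edited rule converges as the sample grows. As the Bayes error $P_e$ tends to zero, this limit tends to a *positive* constant $\gamma$ that depends only on the graph and the dimension. The constant is the mean exterior angle at a typical vertex of the graph on a Poisson process. In high dimensions it equals $2^{-(1+o(1))d^2}$ for the Gabriel graph and $(3/4)^{(1/2+o(1))d^2}$ for the RNG. Relabeling the data with the $k$-nearest neighbor rule before editing does not remove the effect: when first the sample size and then $k$ tend to infinity, the error tends to $P_e+\gamma(1-2P_e)$.

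## 1. Introduction

Let $(X,\theta)$ be a random feature vector in $\mathbf R^d$, $d\ge 2$, with a class label in $\{0,1\}$. Write $\eta(x)=\Pr\{\theta=1\mid X=x\}$ and $\eta^*=\min(\eta,1-\eta)$, so that the Bayes error is $P_e=E\,\eta^*(X)$. We call the distribution *overlapping* if $X$ has a density and $0<\eta(X)<1$ almost surely. Two nondegenerate Gaussian classes are overlapping, however far apart their means are.

The nearest neighbor rule (*NN*-rule), trained on $n$ independent copies of $(X,\theta)$, has an asymptotic error satisfying [CH67], [De81]
$$P_e(NN)\le 2P_e(1-P_e).$$
In particular, the rule does well on every easy problem if it has enough data.

To save storage, Bhattacharya, Poulsen and Toussaint [BPT] compute a proximity graph on the data and discard each point whose neighbors all share its label. With the Delaunay graph (Voronoi editing) no decision changes, so the bound above is inherited. The Gabriel graph and the RNG discard more points and may change decisions. In their experiments the Gabriel graph cost almost nothing in accuracy, while the RNG was clearly worse. They close by suggesting that some graph sparser than the Gabriel graph may also be harmless, and that the Bayes error can be approached by relabeling the data with the $k$-*NN* rule before editing.

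Later work on these two editing rules has been largely experimental [SPF97], [BMT05]. Gabriel edited sets remain in use, for example to build surrogate boundaries for deterministic labels [ZE26]. Guarantees on size or running time are known for Voronoi editing [Ep22] and for several condensing heuristics [FM19]. Asymptotic errors are known for rules that delete *misclassified* points [Wi72], [DGL96, Ch. 19], and there are Bayes-consistent compressed *NN*-rules of other kinds [KW15]. The closest negative result known to us is the four-point example in [BPT, Fig. 9], where the Gabriel edited set misclassifies a training point. It concerns one configuration, and says nothing about large samples from, say, Gaussian classes. We know of no earlier determination of the asymptotic error of Gabriel or RNG editing.

In this paper we determine that error for all overlapping distributions (Theorem 1). It does not vanish with $P_e$, but tends to a floor $\gamma$ (Theorem 2). We prove that $\gamma>0$ for all $d\ge2$ and find $\log\gamma$ to leading order in $d$ (Theorem 3). Thus no inequality of Cover–Hart type holds, with any constant. Neither sparser graphs (Corollary 2) nor relabeling with a large fixed $k$ (Theorem 4) removes the floor.

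The passage to a Poisson limit uses the standard method of stabilization [PY03]. The reading of an exterior angle as the probability of being extreme in a random direction is classical [Ba67].

## 2. The Asymptotic Error of an Edited Rule

### 2.1 The Editing Algorithm

Both graphs belong to the family of lune-based $\beta$-skeletons [KR85]. Fix $\beta\in[1,2]$. The *lune* $L(x,y)$ is the intersection of the open balls of radius $\beta|x-y|/2$ centered at $x+\frac\beta2(y-x)$ and $y+\frac\beta2(x-y)$. Two data points are *neighbors* if their lune contains no data point. The Gabriel graph is the case $\beta=1$ and the RNG is the case $\beta=2$. Let $k$ be odd.

**Algorithm $(\beta,k)$-Editing**

**Begin**

*Step 1:* Simultaneously give each point $w$ the majority label of the set $S_w$ of its $k$ nearest data points, counting $w$ itself.

*Step 2:* Retain the points that have a neighbor with a different label.

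*Step 3:* Answer a query with the label of the nearest retained point, or arbitrarily if there is none.

**End**

For $k=1$ the first step does nothing. We write $P_e^n(\beta,k)$ for the probability of error with $n$ training points.

### 2.2 Lunes and Poisson Points

Volume is normalized so that the open ball $B(x,r)$ has volume $r^d$, and $\Pi$ is a Poisson process of unit intensity for this volume. We compute expected counts by the Mecke formula, and use $E\exp\sum_{y\in\Pi}g(y)=\exp\int(e^g-1)$ for $g\ge0$ [LP17]. The ordinary volume $\omega_j$ of the unit $j$-ball satisfies
$$\omega_j\le6,\qquad \sqrt{j/2\pi}\le\omega_{j-1}/\omega_j\le j/2.\tag{1}$$

Lunes grow with $\beta$. Comparison with $\beta=1$ and $\beta=2$ gives
$$x\cdot y>|y|^2\ \Longrightarrow\ y\in L(0,x)\ \Longrightarrow\ x\cdot y>|y|^2/2\ \text{ and }\ |y|<|x|.\tag{2}$$
Put $\kappa=2/\sqrt{2\beta-1}$. The lune $L(0,x)$ lies in $B(x/2,|x|/\kappa)$. It contains the double cone with apexes $0$ and $x$ over the equatorial disc of that ball. Hence
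$$\operatorname{vol}L(0,x)=|x|^d/\Delta,\qquad \kappa^d\le\Delta\le2d\,\kappa^d.\tag{3}$$
The constant $\Delta=\int e^{-|x|^d/\Delta}dx$ is the mean degree of the graph on $\Pi$ (compare [De88]).

Call $z$ *$r$-shielded* by a set $S$ if every open ball of diameter $r$ with $z$ on its boundary meets $S$.

**Lemma 1:** *If $z$ is $r$-shielded by some of the data, then its neighbors lie in $B(z,r)$ and are determined by the data in that ball. A fixed point fails to be $r$-shielded by a Poisson process of intensity at least $1/2$ with probability at most $\varepsilon(r)=Ce^{-cr^d}$, where $C,c>0$ depend only on $d$.*

**Proof:** If $|x-z|\ge r$, then $L(z,x)$ contains one of the balls in the definition. If $|x-z|<r$, then $L(z,x)\subset B(z,r)$. Finally, each ball in the definition contains one of the balls $B(z+ru/2,r/4)$, where $u$ ranges over a fixed finite $\frac12$-net of the unit sphere. Q.E.D.

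### 2.3 The Limit

Label the points of $\Pi$ independently, with label 1 having probability $p\in(0,1)$, and run the algorithm. Let $\psi_k(p)$ be the probability that a query at the origin receives the answer 1.

**Theorem 1:** *For every overlapping distribution, $P_e^n(\beta,k)$ converges as $n\to\infty$ to*
$$P_e(\beta,k)=E\big[\eta^*(X)+(1-2\eta^*(X))\,\psi_k(\eta^*(X))\big].$$

**Proof:** We first check that some point of $\Pi$ is retained. For $w\in\Pi$, the set $F=\{w':S_{w'}=S_w\}$ is finite. A shortest segment $ab$ from $F$ to $\Pi\setminus F$ has an empty lune, and $S_a\ne S_b$. The points $a$ and $b$ receive different new labels if $S_a\setminus S_b$ is labeled 1, $S_b\setminus S_a$ is labeled 0, and $S_a\cap S_b$ is split as evenly as possible. So a retained point exists with positive probability, and by ergodicity with probability one.

Consequently, the following three conditions hold with probability tending to 1 as $T\to\infty$:

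(i) $B(0,T)$ contains a retained point;

(ii) all points in $B(0,T)$ are $T$-shielded;

(iii) every point in $B(0,2T)$ has at least $k$ points within distance $T$.

The labeled points in $B(0,3T)$ determine whether all three hold and, if they do, determine the answer at the origin.

Let $f$ be the density of $X$. Almost every query $x$ is a Lebesgue point of $f\eta$ and $f(1-\eta)$ with $f(x)>0$ and $0<\eta(x)<1$. Move such an $x$ to the origin and magnify by $(nf(x))^{1/d}$. On $B(0,3T)$ the intensities of the two classes converge in $L^1$ to $\eta(x)$ and $1-\eta(x)$. By the Poisson approximation to the binomial, the labeled sample in this ball converges in total variation to the labeled process $\Pi$ with $p=\eta(x)$.

Letting $n\to\infty$ and then $T\to\infty$, we see that the answer at $x$ is the less probable label with probability tending to $\psi_k(\eta^*(x))$. Given $X=x$, the label $\theta$ is independent of the sample. Bounded convergence now gives the formula. Q.E.D.

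## 3. The Error Floor

### 3.1 A Geometric Look at Rare Labels

Suppose that label 1 is rare in some region. Editing leaves small, widely separated clusters there, each made of one point labeled 1 and its neighbors. A typical query is far from every cluster. It is therefore answered by the point of the nearest cluster that lies farthest out in the direction of the query.

In the Delaunay graph the central point is inside the convex hull of its neighbors, so it is never that point. In a sparser graph it may lie outside this hull, and then it captures a whole cone of queries. Making the label rarer reduces the number of clusters, but enlarges the territory of each in the same proportion.

Accordingly, fix a unit vector $u$ and define
$$\gamma=\gamma(d,\beta)=\Pr\{\text{no neighbor }x\text{ of }0\text{ in }\Pi\cup\{0\}\text{ has }x\cdot u>0\}.$$
By isotropy, $\gamma$ is the mean normalized exterior angle at $0$ of the convex hull of $0$ and its neighbors. We show in Section 4 that it is positive.

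**Theorem 2:** $\displaystyle\lim_{p\to0}\psi_1(p)=\gamma$.

**Proof:** The two classes form independent Poisson processes $\Pi_1$ and $\Pi_0$, of intensities $p$ and $1-p\ge1/2$. Let $z$ be the point of $\Pi_1$ nearest to the origin. Then $|z|^d$ is exponential with mean $1/p$. Given $z$, the rest of $\Pi_1$ is Poisson outside $B(0,|z|)$. Fix $r$ and consider two conditions:

(a) $z$ is $r$-shielded by $\Pi_0$, and no other point of $\Pi_1$ lies in $B(z,r)$;

(b) every other $w\in\Pi_1$ is $(|w|-|z|)$-shielded by $\Pi_0$.

Condition (a) fails with probability at most $\varepsilon(r)+pr^d$. The expected number of points violating (b) is at most
$$p\,E\int_0^\infty d\,(|z|+s)^{d-1}\varepsilon(s)\,ds=O(p^{1/d}).$$

Assume that both conditions hold. By (a), $z$ has the same neighbors as in $\Pi_0\cup\{z\}$. They include its nearest point and are all labeled 0, so $z$ and its neighbors are retained. Every other retained point is another point of $\Pi_1$ or a neighbor of one, and by (b) it is farther from the origin than $z$. Hence the answer is 1 exactly when no neighbor $y$ of $z$ satisfies $|y|<|z|$. With $u=-z/|z|$, this inequality reads
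$$(y-z)\cdot u>\frac{|y-z|^2}{2|z|}.\tag{4}$$

The finite set of vectors $y-z$, computed in $\Pi_0\cup\{z\}$, is independent of $z$. It is distributed as the set of neighbors of $0$ in $\Pi\cup\{0\}$, scaled by $(1-p)^{-1/d}$. Since $|z|\to\infty$ in probability, the probability that no neighbor satisfies (4) tends to $\gamma$. Let $p\to0$ and then $r\to\infty$. Q.E.D.

**Corollary 1:** *Fix $d\ge2$ and $\beta\in[1,2]$. Along any sequence of overlapping distributions with $P_e\to0$, we have $P_e(\beta,1)\to\gamma$. Moreover, $P_e(\beta,1)$ is bounded below by a positive constant over all overlapping distributions.*

**Proof:** If $P_e\to0$, then $\eta^*(X)\to0$ in probability, and Theorems 1 and 2 give the first claim. For the second, the function $p+(1-2p)\psi_1(p)$ is at least $p$ on $(0,\frac12]$ and tends to $\gamma>0$ at zero. Q.E.D.

For example, move two Gaussian classes with identity covariance apart. The asymptotic error of the *NN*-rule tends to zero, while that of the Gabriel edited rule tends to $\gamma(d,1)$.

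### 3.2 Sparser Graphs

**Corollary 2:** *Suppose that the data are edited, without relabeling, using any spanning subgraph of the Gabriel graph that has no isolated vertices. For overlapping distributions in a fixed dimension $d\geq2$, the lower limit of the error as $n\to\infty$ is at least $\gamma(d,1)-o(1)$ as $P_e\to0$.*

**Proof:** Consider the event that the Gabriel-retained point nearest to the query has the less probable label, and that all its Gabriel neighbors have the other label. This event is local in the sense of the proof of Theorem 1. By the proof of Theorem 2, its limiting probability tends to $\gamma(d,1)$ as $\eta^*(x)\to0$. On this event the subgraph also retains that point, and it retains nothing outside the Gabriel edited set. It therefore returns the less probable label. Q.E.D.

## 4. The Height of the Floor in $d$-Space

**Theorem 3:** *For all $d\ge2$ and $\beta\in[1,2]$ we have $\gamma(d,\beta)>0$. As $d\to\infty$, uniformly in $\beta$,*
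$$\log\gamma(d,\beta)=-d^2\log\frac{2}{\sqrt{2\beta-1}}+O(d^{3/2}\log d).$$

Thus $\gamma=\Delta^{-(1+o(1))d}$, where $\Delta$ is the mean degree. We prove the two bounds separately.

### 4.1 The Lower Bound

We place a few points very near the origin, slightly below the hyperplane $u^\perp$, so that they block nearly every other edge.

Let $e_1,\dots,e_d$ be the standard basis and take $u=e_d$. Put
$$m=\lfloor\sqrt d\rfloor\le d-1,\qquad \rho=\frac{(12\Delta)^{-1/m}}{16d^5},\qquad B_0=B(0,2d\rho),$$
so that $\operatorname{vol}B_0\le1$. For $1\le i\le m$ define the boxes
$$A_i=\Big\{y:\ |(y-\rho e_i)\cdot e_j|<\frac{\rho}{2d}\ \ (j<d),\quad-\frac{\rho^2}{2d}<y\cdot u<0\Big\},$$
$$Z=\Big\{z:\ |z\cdot e_j|<\frac{\rho^2}{2d}\ \ (j<d),\quad-\rho^2<z\cdot u<-\frac{\rho^2}2\Big\}.$$

Let $\mathcal E$ be the event that $\Pi\cap B_0$ consists of exactly $m+1$ points $y_0,\dots,y_m$, with $y_i\in A_i$ for $i\ge1$ and $z=\sum_{i=0}^m y_i\in Z$. These constraints themselves imply $y_i\in B_0$ and $y_i\cdot u<0$ for every $i\ge0$. The boxes $A_i$ are disjoint, and $y_0$ lies in none of them because $y_0\cdot e_1<-\rho/2$. By (1),
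$$\Pr\{\mathcal E\}=e^{-\operatorname{vol}B_0}\operatorname{vol}Z\prod_{i=1}^m\operatorname{vol}A_i\ \ge\ e^{-1}\rho^{m(d+1)+2d}(12d^d)^{-m-1}.\tag{5}$$

Condition on such points $y_0,\dots,y_m$, and let $x\notin B_0$ be a neighbor of $0$. By (2), $x\cdot y_i\le|y_i|^2\le4d^2\rho^2$ for every $i$. Also $\sum_i x\cdot y_i=x\cdot z\ge-2\rho^2|x|$. Together these give
$$|x\cdot y_i|\le4d^3\rho^2(1+|x|).$$

For $i\ge1$ we have $|y_i-\rho e_i|\le\rho/(2\sqrt d)$. The matrix with columns $y_1,\dots,y_m$ therefore has least singular value at least $\rho/2$. If $x_V$ denotes the projection of $x$ on the span $V$ of these columns, it follows that $x$ belongs to
$$K=\{x:\ |x_V|\le8d^4\rho(1+|x|)\}.$$

Enclose $K\cap B(0,r)$ in the product of an $m$-cube of side $16d^4\rho(1+r)$ and a $(d-m)$-ball of radius $r$. By (1),
$$\operatorname{vol}(K\cap B(0,r))\le(8d^5\rho)^m(1+r)^mr^{d-m}\le\frac{1+r^d}{12\Delta}.$$
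The process outside $B_0$ is unaffected by the conditioning, and $B_0$ covers at most one unit of the volume of any lune. So the conditional expected number of neighbors outside $B_0$ is at most
$$\int_Ke^{1-|x|^d/\Delta}dx=e\int_0^\infty\operatorname{vol}\big(K\cap B(0,(\Delta s)^{1/d})\big)e^{-s}ds\le\frac{e(1+\Delta)}{12\Delta}<\frac12.$$

If there is no such neighbor, then every neighbor has $x\cdot u<0$. Therefore $\gamma\ge\frac12\Pr\{\mathcal E\}>0$. Taking logarithms in (5) and using (3),
$$\log\frac1\gamma\le\Big(d+1+\frac{2d}m\Big)\log(12\Delta)+O(md\log d)=d^2\log\kappa+O(d^{3/2}\log d).$$

### 4.2 The Upper Bound

We show that no other way of emptying a half-space of neighbors is substantially more likely. Let $d$ be large, and put
$$a=d^{-1/3},\qquad R=\sqrt{\kappa^2-a^2}\in(1,2),\qquad w=d\log R-4\log d.$$

*Step 1: the points near the origin.* Let $y_1,\dots,y_m$ now be the points of $\Pi\cap B(0,a)$, with norms $\rho_1\le\dots\le\rho_m$. Let $W=\sum_i\log(1/\rho_i)$. Then
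$$Ee^{(d-1)W}\le\exp\int_{B(0,a)}|y|^{1-d}dy=e^{da}\le e^d,$$
and hence
$$\Pr\{W>w\}\le e^{d-(d-1)w}=\exp\big(-d^2\log\kappa+O(d^{4/3})\big).\tag{6}$$
Condition on these points and assume $W\le w$. Then $m\log(1/a)\le d\log2$, so $m\le d/256$ for large $d$.

*Step 2: a region that they do not block.* Let $V$ be the span of $y_1,\dots,y_m$, and let $f_1,\dots,f_m$ be the orthonormal basis obtained from them by the Gram–Schmidt process. Put
$$A=\Big\{\sum_jt_jf_j+x':\ |t_j|\le\frac{\rho_j}{4\sqrt m},\ \ x'\perp V,\ \ |x'|\le R\Big\},$$
which is just the ball of radius $R$ if $m=0$. For $x\in A$,
$$x\cdot y_i\le\rho_i\Big(\sum_{j\le i}t_j^2\Big)^{1/2}\le\rho_i^2/4.$$
By (2), no $y_i$ lies in $L(0,x)$. Also $|x_V|\le a/4$, so $|x|^2\le\kappa^2-a^2/2$. By (1) and $d/m\ge256$,
$$\operatorname{vol}A=\frac{\omega_{d-m}}{\omega_d}R^{d-m}\prod_j\frac{\rho_j}{2\sqrt m}\ \ge\ e^{-W}R^d\Big(\frac{\sqrt{d/4\pi}}{4\sqrt m}\Big)^m\ \ge\ d^4.$$
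Since $A=-A$, the set $A^+=A\cap\{x\cdot u>0\}$ has half this volume.

*Step 3: the remaining points.* For $|y|\ge a$, let $b(y)$ be the fraction of $x\in A^+$ for which $y\in L(0,x)$. By (2), such an $x$ has $x\cdot y/|y|>a/2$, and hence $x'\cdot y/|y|>a/4$. The corresponding cap of the $(d-m)$-ball of radius $R$ fits in a ball of radius $\sqrt{R^2-a^2/16}$. Thus
$$b(y)\le2(1-a^2/64)^{d/4}\le b_0:=2e^{-d^{1/3}/256}.$$
By Fubini's theorem and (3),
$$\int b\le\sup_{x\in A}\operatorname{vol}L(0,x)\le(1-a^2/8)^{d/2}\le\tfrac18.$$
Using $e^t-1\le2t$ on $[0,1]$ and Markov's inequality for $\exp\sum b(y)/b_0$, we obtain
$$\Pr\Big\{\sum_{y\in\Pi,\,|y|\ge a}b(y)>\tfrac12\Big\}\le\exp\Big(\frac{2\int b-\frac12}{b_0}\Big)\le e^{-1/(4b_0)}\le e^{-d^3}.\tag{7}$$
Outside the events in (6) and (7), at least half of $A^+$ is unblocked. The set
$$U=\{x\in B(0,2):\ x\cdot u>0,\ L(0,x)\cap\Pi=\emptyset\}$$
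then has volume at least $d^4/4$.

*Step 4: an unblocked region contains a point.* Reveal $\Pi$ in order of increasing norm. By (2), whether $x\in U$ is determined by the points of norm strictly less than $|x|$. So the number $N_t$ of points of $\Pi\cap U$ with norm at most $t$ has the continuous compensator $\Lambda_t=\operatorname{vol}(U\cap B(0,t))$. The process $\mathbf 1\{N_t=0\}e^{\Lambda_t}$ is the stochastic exponential of $\Lambda-N$ (see [Br81]). It is a nonnegative local martingale starting at 1, so its expectation is at most 1. Therefore
$$\Pr\{\Pi\cap U=\emptyset,\ \operatorname{vol}U\ge d^4/4\}\le e^{-d^4/4}.\tag{8}$$

Every point of $\Pi\cap U$ is a neighbor of $0$ with $x\cdot u>0$. Hence $\gamma$ is at most the sum of the bounds (6), (7) and (8). This completes the proof of Theorem 3. Q.E.D.

## 5. Relabeling Before Editing

Without editing, or with Voronoi editing, the relabeled *NN*-rule asymptotically answers with the majority of $k$ independent labels. Its asymptotic error therefore tends to $P_e$ as $k\to\infty$. One might expect relabeling to rescue Gabriel editing as well. But the few wrong labels that survive the vote are isolated, which is just the situation of Section 3.

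**Theorem 4:** *For $d\ge2$, $\beta\in[1,2]$ and every overlapping distribution,*
$$\lim_{k\to\infty,\ k\text{ odd}}P_e(\beta,k)=P_e+\gamma\,(1-2P_e).$$

By Theorem 1 and bounded convergence, it suffices to show that $\psi_k(p)\to\gamma$ for each fixed $p\in(0,\frac12)$. Constants in this section may depend on $d$ and $p$.

### 5.1 Surviving Errors Are Isolated

Let $M$ be the set of points of $\Pi$ whose new label is 1. Given all positions, each point belongs to $M$ with probability $\lambda=\Pr\{\mathrm{Bin}(k,p)>k/2\}$. With $q=1-p$ and $\sigma=2\sqrt{pq}<1$, the first term of the binomial tail and Chernoff's bound give
$$c\,\sigma^k/k\le\lambda\le\sigma^k.$$
Call two points *linked* if their sets $S_w$ intersect. Given the positions, two unlinked points are relabeled independently.

**Lemma 2:** *Add a labeled point at $0$. The expected number of points linked to it is $O(k)$. The expected number of linked points $w\ne0$ with $0,w\in M$ is $o(\lambda)$.*

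**Proof:** By the Mecke formula we may add a second point $w$ and integrate over its position. Let $r_0$ and $r_w$ be the distances from $0$ and $w$ to the farthest members of $S_0$ and $S_w$. Put $r_-=(k/2)^{1/d}$, $r_+=(2k)^{1/d}$ and $t=k^{-1/4}$.

A link requires $\max(r_0,r_w)\ge|w|/2$. This has probability at most $2\Pr\{\mathrm{Poisson}(|w/2|^d)<k\}$, whose integral over $|w|>2r_+$ is $o(1)$. The first claim follows. It also follows that the range $|w|>2r_+$ contributes $o(\lambda)$ to the second expectation. The range $|w|<t$ contributes at most $\lambda t^d=o(\lambda)$.

Let $t\le|w|\le2r_+$, and put $j=|S_0\setminus S_w|=|S_w\setminus S_0|$. Except with probability $O(e^{-ck})$, both radii lie in $[r_-,r_+]$. Suppose $r_w\le r_0$; the other case is symmetric. Any data point $y$ with
$$r_0-t/2<|y|<r_0,\qquad -y\cdot w\ge|y||w|/2$$
has $|y-w|\ge|y|+|w|/2>r_w$, and so lies in $S_0\setminus S_w$.

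Cut the cone $-y\cdot w\ge|y||w|/2$, between radii $r_-/2$ and $r_+$, into $O(k)$ fixed shells of thickness $t/4$. The region above contains one of these shells. Each shell has volume at least $ctk^{1-1/d}\ge ck^{1/4}$. By the Poisson tail bound and a union bound, $j\ge c'k^{1/4}$ except with probability $O(ke^{-c'k^{1/4}})$.

Now condition on the positions, and code the labels 1 and 0 as $\xi=1$ and $\xi=-1$. If $0,w\in M$, then $\sum_{S_0}\xi+\sum_{S_w}\xi>0$. For $s=\frac14\log(q/p)$ we have $Ee^{2s\xi}=\sigma$ and $(Ee^{s\xi})^2=\sigma\tau$, where $\tau=(1+\sigma)/2<1$. Markov's inequality bounds the probability that $0,w\in M$ by
$$\sigma^{k-j}(\sigma\tau)^j=\sigma^k\tau^j.$$
The middle range has volume $O(k)$, so it contributes
$$O(k)\big(\lambda ke^{-c'k^{1/4}}+\sigma^k\tau^{c'k^{1/4}}\big)=o(\lambda).$$
Q.E.D.

### 5.2 Proof of Theorem 4

The query is at the origin. Fix $J>0$, define $r$ by $\lambda r^d=J$, and let $D=B(0,r)$. Terms $o(1)$ refer to $k\to\infty$.

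*Step 1: $D$ usually meets $M$.* Given the positions, $|M\cap D|$ has mean $\lambda|\Pi\cap D|$, which exceeds $J/2$ with probability $1-o(1)$. By Lemma 2, its conditional variance has expectation at most $J+o(1)$. Chebyshev's inequality gives
$$\Pr\{M\cap D=\emptyset\}\le4/J+o(1).$$

*Step 2: only the nearest point of $M$ matters.* Fix $h>0$. Except with probability $J\varepsilon(h)+o(1)$, the following hold.

(a) All points of $M\cap D$ are $h$-shielded. The expected number of failures is at most $J\varepsilon(h)$.

(b) No two points of $M\cap D$ have norms within $h$ of each other. Linked pairs contribute $r^d\,o(\lambda)=o(1)$ to the expected number of failures. Unlinked pairs contribute $O(\lambda^2r^{2d-1}h)=o(1)$.

(c) No point of $M\setminus D$ has a neighbor in $D$. The expected number of failures is at most $\lambda\int_0^\infty d(r+s)^{d-1}\varepsilon(s)\,ds=o(1)$.

Suppose that these hold and that $M$ meets $D$. Let $z$ be the point of $M$ nearest to the origin. No neighbor of $z$ is in $M$, so $z$ and its neighbors are retained. All other retained points are farther from the origin than $z$. So the answer is 1 exactly when $z$ is *exposed*, meaning that none of its neighbors is nearer to the origin.

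Write $\Pr_z$ for probability with a labeled point added at $z$, and let $F_z=\{z\in M,\ M\cap B(0,|z|)=\emptyset\}$. Since $h$ is arbitrary, the Mecke formula gives
$$\Big|\psi_k(p)-\int_D\Pr\nolimits_z\{F_z,\ z\text{ exposed}\}\,dz\Big|\le\frac4J+o(1),\tag{9}$$
$$\int_D\Pr\nolimits_z\{F_z\}\,dz=\Pr\{M\cap D\ne\emptyset\}.\tag{10}$$

*Step 3: exposure is almost local.* Fix $m$. Let $H_m$ be the event that none of the $m$ points nearest to $z$ is a neighbor $y$ of $z$ with $(y-z)\cdot z<0$. By (2), $H_m$ depends only on these $m$ points, and it is invariant under scaling about $z$. Its probability $\gamma_m$ decreases to $\gamma$ as $m\to\infty$.

By (4), the events $H_m$ and "$z$ is exposed" differ with probability at most $\gamma_m-\gamma+o(1)$, uniformly in $|z|\ge\sqrt r$. Both depend only on positions, and so are independent of $\{z\in M\}$. The ball $|z|<\sqrt r$ contributes at most $\lambda r^{d/2}=o(1)$. Replacing exposure by $H_m$ therefore changes the integral in (9) by at most $J(\gamma_m-\gamma)+o(1)$.

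*Step 4: $H_m$ is almost independent of $F_z$.* Given the $(m+1)$st nearest point to $z$ and all farther points, the $m$ nearest are independent and uniform in a ball about $z$. Move them to fresh independent uniform positions in that ball, keeping their original labels. Denote the resulting objects by primes. The new configuration has the same law as the old one. By scale invariance, it is independent of $H_m$.

For $k>m$ the moved points belong to $S_z$ in both configurations, so the vote at $z$ is unchanged. A point $w$ that is linked to $z$ in neither configuration is unmoved. Neither $S_w$ nor $S'_w$ contains a moved point, so $S_w=S'_w$ and the vote at $w$ is also unchanged.

Thus $F_z$ and $F'_z$ can differ only if $z\in M$ and some $w\ne z$, linked to $z$ in at least one configuration, belongs to $M$ or to $M'$. By symmetry consider $w\in M$. The points linked to $z$ in the old configuration contribute $o(\lambda)$, by Lemma 2. The points linked only in the new one have expected number $O(k)$. Given all positions, each of them belongs to $M$ together with $z$ with probability $\lambda^2$. Since $k\lambda^2=o(\lambda)$, we obtain, uniformly in $z$,
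$$\Pr\nolimits_z\{F_z\cap H_m\}=\Pr\nolimits_z\{F'_z\cap H_m\}+o(\lambda)=\gamma_m\Pr\nolimits_z\{F_z\}+o(\lambda).$$

Integrate over $D$, and combine the result with (9), (10) and Steps 1 and 3. This gives
$$\limsup_{k\to\infty}|\psi_k(p)-\gamma|\le8/J+(J+1)(\gamma_m-\gamma).$$
Let $m\to\infty$ and then $J\to\infty$. Q.E.D.

## 6. Concluding Remarks

For overlapping distributions in $d\ge2$ dimensions, Gabriel editing and RNG editing both lose the Cover–Hart guarantee. Their behavior at small Bayes error is governed by one geometric quantity, the mean exterior angle $\gamma$. The same quantity gives the excess error that remains after relabeling with large fixed $k$.

Theorem 3 also separates the two graphs. In high dimensions the Gabriel floor is the RNG floor raised to a power tending to $\log2/\log(2/\sqrt3)\approx4.8$, and both are extremely small. This agrees qualitatively with the good performance of Gabriel editing, and the poorer performance of RNG editing, reported in [BPT]. It does not give useful numerical values in four dimensions, where those experiments were run.

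All our error statements let $n\to\infty$ first. When the rare label has local probability $p$, the mechanism of Section 3 needs many more than $1/p$ sample points, so it may be invisible in a small sample from an easy problem. We have not treated a relabeling parameter $k$ that grows with $n$, and the exact values of $\gamma(2,1)$ and $\gamma(2,2)$ remain to be found.
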